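\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\head}[1]{\par\smallskip\noindent\underline{\emph{#1}}:}

\begin{document}
\title{Exact Dissimilar Batch Decompositions of Random Datasets in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting a dataset into batches of pairwise dissimilar points takes at least as many batches as there are points in the largest pairwise similar subset. For $n$ random points in $\mathbb{R}^d$ with similarity radius $r$, we prove that this bound is attained exactly, with high probability and in every dimension, whenever $nr^d$ is below a constant multiple of $\log n$. Equivalently, the chromatic number of the random geometric graph equals its clique number. The order $\log n$ is optimal. In all sufficiently high dimensions we also identify the sharp threshold, which is the constant $t_0$ of McDiarmid and M\"uller. Their own result on exact equality requires $nr^d\le n^{-\varepsilon}$.

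\vspace{0.1in}\noindent\textbf{Key words:} Random Datasets; Dissimilar Batch Decompositions; Random Geometric Graphs; Sharp Threshold; Cap Coverings.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 60D05; Secondary: 05C15, 60K35.
\end{abstract}

\section{Introduction}
When a model is trained batch by batch, near copies of a data point within one batch carry little new information. One would therefore like to use as few batches as possible while keeping similar points apart. Ganesan~\cite{ganesan} introduced a probabilistic model for this task and found the order of magnitude of the minimum number of batches. The lower bound there is a pigeonhole argument, applied to a set of pairwise similar points.

In this paper, we ask when the pigeonhole bound is the \emph{exact} answer. In graph language, we ask when the chromatic number $\chi$ of a random geometric graph with $n$ vertices and radius $r$ in $\mathbb{R}^d$ equals its clique number $\omega$. We show that the range of equality extends to $nr^d$ of order $\log n$ in every dimension, and we locate its endpoint exactly when $d$ is large.

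Two remarks describe the proof.
\head{Remark 1} Both $\chi$ and $\omega$ are decided at the rare spots where about $\omega$ points crowd into a ball of diameter $r$. Dissimilar pairs near such a ball are almost antipodal. An extra batch is needed only if these pairs form an odd cycle, which has to travel half way round the sphere. The boundary of the largest clique is a random $(d-1)$-dimensional surface with no explicit law, so excluding the cycle is a percolation problem in a dependent environment.
\head{Remark 2} We use just one property of this environment: a region whose points would enlarge the clique is unlikely to be empty. Convexity turns this property into a Peierls estimate whose constant is \emph{polynomial} in $d$ (Lemma~\ref{lem_main}). Below $t_0$, the crowded spots are denser than the background by at least the reciprocal of the sphere packing density, which is \emph{exponential} in $d$. This gives the sharp threshold.

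\smallskip
The first order behaviour of $\chi$ and $\omega$ was studied by McDiarmid~\cite{mcd} and Penrose~\cite{penrose}, their concentration by M\"uller~\cite{muller}, and colourings that tolerate some similarity by Kang, M\"uller and Sereni~\cite{kms}. The closest work is that of McDiarmid and M\"uller~\cite{mm}. They found the threshold $t_0$ for $\chi/\omega\to1$ and proved that $\chi=\omega$ if $nr^d\le n^{-\varepsilon}$, a range in which both numbers stay bounded. Our reduction to the crowded spots relies on their variational formula and adapts their fractional colouring method.

We also borrow the decomposition of Nemhauser and Trotter~\cite{nt} and the percolation device for counting lattice animals~\cite{kesten}. Our treatment of caps is modelled on Macbeath regions and the cap coverings of B\'ar\'any and Larman~\cite{bl}. For independent points on a sphere, odd cycles of almost antipodal pairs are related to percolation in~\cite{aims}.

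The next Section contains the main result, followed by its proof. Table~\ref{tab} lists the recurring symbols.

\begin{table}[h!]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\tau,\ \omega$ & minimum number of batches, largest size of a pairwise similar set\\
$\sigma,\ p_{up}$ & maximum of the density, largest probability of a category\\
$B(x,R)$ & closed ball with centre $x$ and radius $R$\\
$v,\ \delta_d$ & volume of a ball of diameter one, sphere packing density\\
$I(x)$ & $x\log x-x+1$\\
$s_x(z)$ & $1-|z-x|^2$\\
$\Omega_x,\ V_x,\ H_x$ & cap cut off by $x$, its volume and its height\\
$\kappa$ & a number in $[2,\exp(d^C)]$, with $C$ an absolute constant
\end{tabular}
\end{table}

\section{Random Datasets}
Fix $d\ge2$. Let $X_1,\ldots,X_n$ be independent with a density $f$ that is H\"older continuous on $[0,1]^d$ and zero elsewhere, and put $\sigma:=\max f$. Independently, let $Y_1,\ldots,Y_n$ be i.i.d.\ in a fixed finite set, with largest point probability $p_{up}$. The data points $(X_i,Y_i)$ and $(X_j,Y_j)$ are \emph{similar} if $Y_i=Y_j$ and $|X_i-X_j|\le r$, where $r=r_n\to0$. This is the uncorrupted model of~\cite{ganesan}.

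\begin{definition}
The number $\tau$ is the least number of batches in a partition of the dataset in which no batch contains two similar points. The number $\omega$ is the largest size of a set of pairwise similar points.
\end{definition}
Thus $\tau$ is the quantity $\tau_1$ of~\cite{ganesan}, namely the chromatic number of the similarity graph $G$, and $\tau\ge\omega$.

We recall the constant $t_0$. A measurable $\varphi\ge0$ on $\mathbb{R}^d$ is \emph{feasible} if its sum over any set with pairwise distances greater than one is at most one. For $t>0$ let $a(t)>1$ solve $vI(a(t))=1/t$, and set
\[f_\chi(t):=\sup\Big\{\int\varphi e^{\beta\varphi}:\ \varphi\text{ feasible},\ \beta>0,\ \int I(e^{\beta\varphi})=1/t\Big\}.\]
By Theorems 1.1--1.3 of~\cite{mm}, $f_\chi\ge v/\delta_d$, and there is $t_0=t_0(d)\in(0,\infty)$ such that $f_\chi(t)=va(t)$ if and only if $t\le t_0$. Write $a_0:=a(t_0)$, so that $a_0\ge1/\delta_d$.

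\begin{theorem}\label{thm}
Let $\Delta:=\sigma np_{up}r^d$. There are absolute constants $C_0$ and $d_0$ for which the following hold.\\
$(a)$ Let $d\ge2$ and $t_1:=\min\{t_0,\,1/(vI(d^{C_0}))\}$. If $\limsup\Delta/\log n<t_1$, then $\PP(\tau=\omega)\to1$.\\
$(b)$ If $d\ge d_0$, then
\[\PP(\tau=\omega)\longrightarrow\begin{cases}1&\text{if }\limsup\Delta/\log n<t_0,\\ 0&\text{if }\liminf\Delta/\log n>t_0.\end{cases}\]
\end{theorem}

\head{Remark 3} The second line of $(b)$ is due to~\cite{mm} and holds for all $d\ge2$, so the order $\log n$ in $(a)$ is optimal. We do not prove that $t_0$ is the threshold when $d<d_0$. Nor do we treat the numbers $\tau_k$, $k\ge2$, of~\cite{ganesan}.
\head{Example} If $nr^d$ is constant, each point is similar to a bounded number of others on average, while $\omega$ grows like $\log n/\log\log n$. Part $(a)$ says that exactly $\omega$ batches suffice, however large the constant is. The same is true whenever $nr^d=o(\log n)$.

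\smallskip
Besides the Mecke formula for Poisson processes~\cite{lp}, we use the following known facts.
\begin{lemma}\label{lem_known}
$(i)$ (\cite{blich}) $\delta_d\le(d+2)2^{-(d+2)/2}$.\\
$(ii)$ (\cite{mpp}) If $E$ has diameter at most one and $\vol E\ge v-\varepsilon$, then $\vol(E\triangle B_0)\le C(d)\sqrt\varepsilon$ for some ball $B_0$ of diameter one.\\
$(iii)$ (\cite{gallai}) A vertex-critical graph with chromatic number $j$ and connected complement has at least $2j-1$ vertices.\\
$(iv)$ (\cite{borsuk}) A closed ball of diameter one is covered by $d+1$ open sets of diameter less than one.
\end{lemma}

Our counting tool is the next Lemma. We identify an $m$-tuple $F$ with the set of its entries.
\begin{lemma}\label{lem_animal}
Let $\pi$ be a $\sigma$-finite measure on ${\cal X}$, and let $w_x\ge0$ be a function on ${\cal X}$ for each $x\in{\cal X}\cup\{\emptyset\}$. Let $\Pi(F)$ be the maximum of $\prod_{x\in F}w_{x^-}(x)$ over all trees on $F\cup\{\emptyset\}$ rooted at $\emptyset$, where $x^-$ is the parent of $x$. Let $S(F):=\int\max_{x\in F\cup\{\emptyset\}}w_x\,d\pi$. Then, for $S>0$,
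\[\frac1{m!}\int_{\{S(F)\le S\}}\Pi(F)\,d\pi^m\le(eS/m)^m.\]
\end{lemma}
\emph{Proof of Lemma~\ref{lem_animal}}: Take a Poisson process on ${\cal X}\times(0,\infty)$ whose intensity is $\theta\pi$ times Lebesgue measure. Draw an arrow from a point at $x$, or from $x=\emptyset$, to the point $(x',h)$ if $h\le w_x(x')$. By the Mecke formula, exactly $m$ points are reachable from $\emptyset$ with probability at least $\frac{\theta^m}{m!}\int\Pi(F)e^{-\theta S(F)}d\pi^m$. Now put $\theta=m/S$.\qed

\subsection*{\em Caps}
From now on distances are divided by $r$. Two points are \emph{far} if their distance exceeds one, and the \emph{far graph} of a set joins its far pairs. Let $B:=B(0,\frac{1+b}2)$, where $b$ is small in terms of $d$. The parallelogram law gives
\begin{equation}\label{anti}
|x+z|^2\le3b+s_x(z),\qquad x,z\in B.
\end{equation}
Far points of $B$ have norm at least $\frac{1-b}2$. Taking an alternating sum, we see that every odd cycle of far pairs in $B$ has length at least $1/(2\sqrt b)$.

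In this part $|E|:=\rho\vol E$ for sets $E$, where $\rho>0$ is a parameter. The letter $C$ denotes absolute constants and $\kappa$ denotes numbers in $[2,\exp(d^C)]$. Both may change at each appearance.

A \emph{body} is a finite intersection $K$ of closed balls of radius at most one, with $B(0,\frac14)\subset K\subset B$. Fix a body $K$. For $x\in B$, $E\subset K$ and $A>0$ define
\begin{gather*}
\Omega_x:=\{z\in K:s_x(z)<0\},\qquad V_x:=|\Omega_x|,\qquad H_x:=-\min_Ks_x,\\
L_x(A):=\{z\in K:s_x(z)\le AH_x\},\\
A\star E:=\{z\in K:s_q(z)\le A\sup\nolimits_Es_q\text{ whenever }K\subset B(q,1)\}.
\end{gather*}
We call $\Omega_x$ the \emph{cap} of $x$, and note that $H_x\le3b$. Enlargement is transitive: $E'\subset A\star E$ implies $A'\star E'\subset(AA')\star E$. For compact $D\subset K$ and $z\in D$, the \emph{depth} $\dep_D(z)$ is the largest $\theta\in[0,1]$ such that
\begin{equation}\label{depth}
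\theta\sup\nolimits_Ds_q\le s_q(z)^++\sup\nolimits_Ds_q^-\qquad\text{for all }q\in\mathbb{R}^d.
\end{equation}
In particular $D\subset\dep_D(z)^{-1}\star\{z\}$.

\begin{lemma}\label{lem_cap}
Let $\Omega_x\ne\emptyset$ and $A\ge1$.\\
$(a)$ $A\star\Omega_x\subset L_x(2A)$.\\
$(b)$ There is a compact $D$ with $L_x(A)\subset D\subset(\kappa A)\star\Omega_x$ and $|D|\le\kappa A^dV_x$, such that $|\{\dep_D\le\theta\}|\le8d^2\theta|D|$ for all $\theta>0$.\\
$(c)$ If $E\subset A\star\Omega_x$ and $|E|>0$, then $\Omega_x\subset(\kappa A^dV_x/|E|)\star E$.
\end{lemma}
\emph{Proof of Lemma~\ref{lem_cap}}: Let $p=x+(1+h)u$, $|u|=1$, be a point of $K$ farthest from $x$. Then $H:=H_x=h(2+h)$.

$(a)$ The vector $u$ is normal to $K$ at $p$. Hence $u=\sum c_i\nu_i$, where the $\nu_i$ are outer unit normals of defining balls through $p$, $c_i\ge0$ and $\sum c_i\ge1$. Each $z\in K$ satisfies $|z-p|^2\le2\langle p-z,\nu_i\rangle$, and therefore the same inequality with $u$. This says that $K\subset B(q,1)$ for $q=x+hu$. Since $|s_q-s_x|\le H$ on $K$, part $(a)$ follows.

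$(b)$ Put $\gamma=1/(100d)$ and first suppose $AH\le\gamma^2/2$. By~(\ref{anti}), $L_x(A)\subset B(-x,\gamma)$. With $e=-x/|x|$, introduce coordinates $(\xi,y)\in e^\perp\times\mathbb{R}$ on the half space $\langle z-x,e\rangle>0$ by
\[g=\frac1{\langle z-x,e\rangle},\qquad\xi=g\,(z-x)-e,\qquad y=-\frac{g\,s_x(z)}2.\]
One checks that $g=\sqrt{1+|\xi|^2+y^2}-y$. So the coordinate map is a bijection and $g$ is convex in the new coordinates. Consequently
\[g\,s_q=-2y+2\langle e+\xi,q-x\rangle-|q-x|^2g\]
is concave in $(\xi,y)$ for \emph{every} $q$. A ball of radius at most one is an intersection of unit balls, so
\[D:=K\cap B(-x,\gamma)\cap\{y\ge-AH\}\]
is convex in these coordinates. On $B(-x,\gamma)$, both $g$ and the Jacobian $g^{d+1}(1+|z-x|^2)/2$ lie in $[\frac34,\frac32]$. Thus $L_x(A)\subset D$ and $y(p)\ge H/4$. It follows that the homothety with centre $p$ and ratio $1/(6A)$ maps $D$ into $\Omega_x$.

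If $AH>\gamma^2/2$, use Euclidean coordinates, $g=1$ and $D=K$. Now the homothety with ratio $h/2\ge\gamma^2/(12A)$ maps $D$ into $\Omega_x$. In both cases the homothety gives the volume bound, and the concavity of $gs_q$ gives $D\subset(\kappa A)\star\Omega_x$.

Finally, work in the chosen coordinates with the centroid of $D$ as origin, so that $D-D\subset(d+1)D$. If $z\in(1-t)D$ and $z'\in D$, then $z=\theta z'+(1-\theta)z''$ with $\theta=t/(d+2)$ and some $z''\in D$. Concavity of $gs_q$ yields $\dep_D(z)\ge\theta/2\ge t/(4d)$. The complement of $(1-t)D$ in $D$ has true volume at most $2dt|D|$, which completes $(b)$.

$(c)$ Take $D\supset L_x(2A)\supset E$ from $(b)$. Some $z\in E$ has depth at least $|E|/(16d^2|D|)$, and $\Omega_x\subset D\subset\dep_D(z)^{-1}\star E$.\qed

By $(b)$, every nonempty cap has a \emph{core} of volume at least $V_x/2$, all of whose points $z$ satisfy $\Omega_x\subset\kappa\star\{z\}$. Fix a maximal set ${\cal R}\subset B$ of points whose caps are nonempty and have disjoint cores. It is countable. To each $x$ with a nonempty cap, assign a \emph{representative} $\bar x\in{\cal R}$ whose core meets that of $x$. Then
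\begin{equation}\label{rep}
\Omega_x\subset\kappa\star\Omega_{\bar x},\qquad\Omega_{\bar x}\subset\kappa\star\Omega_x,\qquad V_x/\kappa\le V_{\bar x}\le\kappa V_x.
\end{equation}
For $j\in{\cal R}$, fix a set $D_j$ as in Lemma~\ref{lem_cap}$(b)$, with $A=\kappa$, that contains every cap represented by $j$. For a finite set $X$ with set of representatives $\bar X$, we have
\begin{equation}\label{vitali}
\sum_{j\in\bar X}V_j\le\kappa\Big|\bigcup_{x\in X}\Omega_x\Big|.
\end{equation}
To see this, keep one $x$ for each $j$. If several of the kept cores share a point, then the corresponding representatives have disjoint cores of comparable volume inside one set $\kappa\star\Omega_x$. Hence there are at most $\kappa$ of them.

\begin{lemma}\label{lem_inner}
There are families ${\cal I}_j$, $j\in{\cal R}$, of at most $\kappa$ sets each, with the following property. For any finite set $X$ of points with nonempty caps, one can choose $I_x\in{\cal I}_{\bar x}$ with $I_x\subset\Omega_x$ and $|\bigcup I_x|\ge\frac12|\bigcup\Omega_x|$.
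\end{lemma}
\emph{Proof of Lemma~\ref{lem_inner}}: Let $\bar x=j$ or $x=j$. By~(\ref{anti}), each $z\in D_j$ is within $\kappa\sqrt b$ of $-x$, so
\begin{equation}\label{radial}
\theta/2\le s_x((1-\theta)z)-s_x(z)\le2\theta,\qquad0\le\theta\le3b.
\end{equation}
Thus $\Omega_x$ contains both its farthest point $p$ and $(1-H_x/3)p$. The values of $s_j$ at these two points differ by at least $H_x/6$, whence $H_x\le\kappa H_j$. As $D_j\subset L_x(\kappa)$, we get $|s_x-s_j|\le\kappa H_j$ on $D_j$.

Put $\epsilon=H_j/\kappa_1$, with $\kappa_1$ of the same form as $\kappa$ and chosen below. The functions $s_x-s_j$ are affine. So there are at most $(\kappa\kappa_1)^{d+1}$ functions $\tilde s$ such that each $s_x$ is within $\epsilon$ of one of them on $D_j$. Let ${\cal I}_j$ consist of the sets $\{z\in D_j:\tilde s(z)<-\epsilon\}$.

The part of the caps represented by $j$ that is lost lies in
\[E:=\{z\in D_j:-2\epsilon\le\min\nolimits_{x\in X,\,\bar x=j}s_x(z)<0\}.\]
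By~(\ref{radial}), the sets $(1-4\epsilon)^iE$, $0\le i\le\kappa_1/4$, are disjoint subsets of $L_j(\kappa)$, each of volume at least $|E|/2$. Hence $|E|\le\kappa V_j/\kappa_1$. By~(\ref{vitali}), a large $\kappa_1$ suffices.\qed

We come to the main estimate. Fix a body $K_0$ and, for finite $U\subset B$, put $K(U):=K_0\cap\bigcap_{q\in U}B(q,1)$. This is again a body. A random finite set $U\subset B$ is \emph{filling} if, for each Borel set $\Sigma$ of diameter at most one,
\begin{equation}\label{fill}
\PP(U\cap R=\emptyset\mid U\setminus\Sigma)\le e^{-|R|}
\end{equation}
for all Borel $R\subset\Sigma\cap K(U\setminus\Sigma)$ whose points are each far from some point of $K_0$.

\begin{lemma}\label{lem_main}
Let $\mu:=|B|\ge3$ and $\ell:=\lceil\log\mu\rceil$, and suppose that $\ell\sqrt b$ is sufficiently small in terms of $d$. Let ${\cal F}_m(U)$ be the set of $m$-tuples in $K(U)$ whose far graph has no component with fewer than $\ell$ vertices. If $U$ is filling, then
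\[\frac{\rho^m}{m!}\,\EE\vol{\cal F}_m(U)\le d^{Cm}.\]
\end{lemma}
\emph{Proof of Lemma~\ref{lem_main}}: We refer to $\rho^m\vol(\cdot)/m!$ as \emph{mass}.

\head{Step 1 (Bounds for fixed $U$)} Use the caps and representatives of $K=K(U)$. For $F\in{\cal F}_m$ put $T(F):=|\bigcup_{x\in F}\Omega_x|$, and choose a rooted spanning tree in each component of its far graph. There are at most $m/\ell$ roots. Define
\[w_x(z):=\big(\dep_{D_{\bar x}}(z)\min(1,V_{\bar x})\big)^{-1/2}\quad\text{for }z\in D_{\bar x},\]
and let $w_x$ vanish elsewhere, or everywhere if $\Omega_x=\emptyset$. For a non-root $x\in F$ write $w(x):=w_{x^-}(x)\ge1$, and set $\Lambda(F):=\sum\log w(x)$.

Lemma~\ref{lem_cap}$(b)$ gives $\rho\int w_x\le\kappa(1+V_{\bar x})$. So $\rho\int\max_Fw_x\le\kappa(m+T(F))$ by~(\ref{vitali}). Apply Lemma~\ref{lem_animal} with $w_\emptyset=1/\mu$, first to the indicators of the caps and then to the functions $w_x$. Since $\mu^{m/\ell}\le e^m$, we obtain
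\begin{align}
\text{mass}\{F:T(F)\le T\}&\le(e^2(T+1)/m)^m,\label{mass1}\\
\text{mass}\{F:T(F)\le T,\ \Lambda(F)\ge\Lambda\}&\le(\kappa(1+T/m))^me^{-\Lambda}.\label{mass2}
\end{align}
It remains to show that a tuple with large $T(F)$ and small $\Lambda(F)$ is unlikely to exist.

\head{Step 2 (Linking caps on one side of the ball)} Call $x\in F$ \emph{useful} if it has a child or $V_x\ge1$. For each $y\in F$ with a useful child, let $y^*$ maximize $x\mapsto H_x$ over $D_{\bar y}$. The useful points and the points $y^*$ are our \emph{nodes}, and there are at most $2m$ of them. They lie in $K(U)$, so their caps contain no point of $U$.

If $x\in D_{\bar y}$ and $z\in\Omega_x$, then $s_z(x)<0$, while $s_z\ge-H_{y^*}$ on $D_{\bar y}$. Applying~(\ref{depth}) with $q=z$ gives
\begin{equation}\label{dual}
\Omega_x\subset L_{y^*}\big(1/\dep_{D_{\bar y}}(x)\big).
\end{equation}
For a child $x$ of $y$, we deduce that
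\begin{equation}\label{link1}
\Omega_x\subset L_{y^*}(w(x)^2),\qquad V_{y^*}\ge V_x/(\kappa w(x)^{2d}).
\end{equation}
Also $\Omega_y$ has volume at least $|D_{\bar y}|/\kappa$, so it contains a point of depth at least $1/\kappa$. The cap of that point contains $y$, and~(\ref{dual}) gives $y\in\kappa\star\Omega_{y^*}$.

Now let $x$ be the parent of $y$. Then $\Omega_x\subset w(y)^2\star\{y\}\subset(\kappa w(y)^2)\star\Omega_{y^*}$. By the definition of $w$ and Lemma~\ref{lem_cap},
\begin{equation}\label{link2}
V_x\ge1/(\kappa w(y)^2),\qquad\Omega_{y^*}\subset L_x\big(\kappa w(y)^{2d+2}(1+V_{y^*})\big).
\end{equation}
The first inequality holds for every child $y$ of $x$.

Make the nodes into a \emph{link forest}: the predecessor of a useful point $x$ is $(x^-)^*$, and the predecessor of $y^*$ is $y^-$. By~(\ref{link1}) and~(\ref{link2}), each node $z$ can be given a number $A_z\ge1$ such that
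\begin{equation}\label{links}
V_z\ge1/A_z,\qquad\Omega_z\subset L_{z'}(A_z(1+V_z)),\qquad\sum_z\log A_z\le d^C(m+\Lambda(F)),
\end{equation}
where $z'$ is the predecessor of $z$, if there is one. For the last bound, observe that each $w(x)$ enters boundedly many of the $A_z$.

In each spanning tree, repeatedly cut off the subtree of the $\ell$-th ancestor of a deepest vertex. This leaves at most $2m/\ell$ pieces in all, each of height at most $\ell$. Delete the links corresponding to the cut edges. The link forest now has at most $4m/\ell$ trees. By~(\ref{anti}), the points of $B$ that are far from some node of a given tree form a set of diameter at most $\kappa\ell\sqrt b$.

Since $\ell\sqrt b$ is small, the $d+1$ sets of Lemma~\ref{lem_known}$(iv)$ cover $B$, and each such small set lies within one of them. Assign the tree to that set. For some set $\Sigma$ of the cover, the collection $X$ of nodes assigned to it satisfies
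\[u:=\Big|\bigcup_{z\in X}\Omega_z\Big|\ge\frac{T(F)-m}{d+1}.\]

\head{Step 3 (Union bound)} The bodies $K(U)$ and $K':=K(U\setminus\Sigma)$ agree on $\Sigma$. So the nodes of $X$ have the same caps and heights in both, and~(\ref{links}) holds for them in $K'$. Condition on $U\setminus\Sigma$, and from now on use the representatives and enlargements of the fixed body $K'$.

For $i,j\in{\cal R}$, let $A_{ij}$ be the least $A\ge1$ with $\Omega_j\subset A\star\Omega_i$. Put $\psi_i(j):=V_jA_{ij}^{-d-1}$ and $\psi_\emptyset(j):=V_j/\mu$. The cores are disjoint, so $\sum_j\psi_\emptyset(j)\le2$. Summing over dyadic ranges of $A_{ij}$ likewise gives $\sum_j\psi_i(j)\le\kappa V_i$.

The image of the link forest contains a spanning tree of $\bar X\cup\{\emptyset\}$ that uses each link at most once and has at most $4m/\ell$ edges at $\emptyset$. By~(\ref{rep}) and~(\ref{links}), the edge that arises from a node $z$ and ends at $j$ has $\psi$-weight at least $(\kappa A_z(1+V_j))^{-d-2}$, with an extra factor $1/\mu$ for edges at $\emptyset$. By~(\ref{vitali}) and concavity,
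\[\sum_{j\in\bar X}V_j\le\kappa u,\qquad\sum_{j\in\bar X}\log(1+V_j)\le2m\log(1+\kappa u/m).\]
Lemma~\ref{lem_animal}, with counting measure on ${\cal R}$, now shows the following. Given $\lfloor u\rfloor$ and a bound $\Lambda(F)\le\Lambda$, the number of possible sets $\bar X$ is at most
\begin{equation}\label{entropy}
\exp\big(d^C[\,m\log(2+u/m)+\Lambda\,]\big).
\end{equation}
Given $\bar X$, the region $\bigcup I_z$ of Lemma~\ref{lem_inner} is a union of at most $2m$ sets out of $2m\kappa$. Hence~(\ref{entropy}) also bounds the number of possible regions. Each has volume at least $\lfloor u\rfloor/2$ and is covered by~(\ref{fill}), and the actual region is disjoint from $U$.

Let ${\cal E}_T$ be the event that some $F\in{\cal F}_m$ has $T\le T(F)<T+1$ and $\Lambda(F)\le T/d^{C_1}$. Choose the integer $C_1$ large and then the integer $C_2$ large. If $T\ge d^{C_2}m$, then $u\ge T/(4d)$ and~(\ref{entropy}) is at most $e^{\lfloor u\rfloor/4}$. Summing over $\lfloor u\rfloor$ and $\Sigma$ gives $\PP({\cal E}_T)\le\kappa e^{-T/(16d)}$. By~(\ref{mass1}) and~(\ref{mass2}), the expected mass of ${\cal F}_m$ is therefore at most
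\[\big(e^2(d^{C_2}+1)\big)^m+\sum_{T\ge d^{C_2}m}(\kappa T/m)^m\big(e^{-T/d^{C_1}}+e^{-T/(16d)}\big).\]
Since $\log\kappa\le d^C$, the sum is at most one when $C_2$ is a large absolute constant.\qed

\subsection*{\em A single crowded spot}
Fix $b_0>0$, small in terms of $d$. A \emph{window} is a ball of radius $\frac{1+b_0}2$. Its \emph{inner ball} is the concentric ball of radius $\frac{1-b_0}2$, of volume $v_0$. The rest is its \emph{shell}, of volume $v_1\le v_0/20$. Far graphs in a window have no triangles, and points of the inner ball are isolated in them.

For a finite set $\eta$ in a window, let $\chi(\eta)$ and $\omega(\eta)$ refer to the similarity graph. Let the neighbourhood $N(\cdot)$ and the matching number $\mat(\eta)$ refer to the far graph. Then $\chi(\eta)=\#\eta-\mat(\eta)$. The \emph{surplus} $\#S-\#N(S)$ is supermodular in $S\subset\eta$, so it has a unique minimal maximizer $P$. Put
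\[M:=N(P),\qquad Z:=\eta\setminus(P\cup M),\qquad U(\eta):=P\cup Z,\]
and call $\eta$ \emph{regular} if the far graph of $Z$ is bipartite.

\begin{lemma}\label{lem_dec}
$(a)$ No point of $P$ is far from a point of $U(\eta)$, every maximum matching covers $M$, and $\chi(\eta)\le\#P+\frac23\#Z$.\\
$(b)$ Let $\eta$ be regular. Then $\chi(\eta)=\omega(\eta)$. Let $Y$ be a finite set of new points, none of them far from a point of $U(\eta)\cup Y$. Then $\eta\cup Y$ is regular, $U(\eta\cup Y)=U(\eta)\cup Y$ and $\omega(\eta\cup Y)=\omega(\eta)+\#Y$.\\
$(c)$ Let $F$ be the union of the non-bipartite components of $Z$. Then $\eta\setminus F$ is regular, $U(\eta\setminus F)=U(\eta)\setminus F$ and $\chi(\eta)\le\omega(\eta\setminus F)+\frac23\#F$.
\end{lemma}
\emph{Proof of Lemma~\ref{lem_dec}}: Replacing $S$ by $S\setminus N(S)$ does not lower the surplus, so $P\cap M=\emptyset$. Maximality gives Hall's condition for matching $M$ into $P$. It also gives $\#(N(S)\cap Z)\ge\#S$ for $S\subset Z$, so $Z$ is covered by disjoint edges and cycles.

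Every edge meets $M$ or lies in $Z$. Hence $\mat(\eta)=\#M+\mat(Z)$, maximum matchings cover $M$, and $\chi(\eta)=\#P+\#Z-\mat(Z)$. A component of $Z$ with $j$ vertices has matching number at least $j/3$, and exactly $j/2$ if it is bipartite. This proves $(a)$. If $\eta$ is regular, then $P$ and one side of $Z$ form a clique of size $\#P+\#Z/2=\chi(\eta)$.

The partitions $(P\cup Y,M,Z)$ and $(P,M,Z\setminus F)$ inherit the matching and the cover. These map all vertices but the unmatched ones of the first part injectively to neighbours. So in both partitions the first part maximizes the surplus. It is minimal: subsets of $P$ keep their surplus when $F$ is deleted, and the surplus of $S\subset P\cup Y$ is at most that of $S\cap P$ plus $\#(S\cap Y)$. The rest of $(b)$ and $(c)$ follows.\qed

Call $E\subset E'$ a \emph{pair} if no point of $E$ is far from a point of $E'$. For a compact pair with $E\neq\emptyset$, the set $E'-E$ lies in a unit ball, so $\vol E\cdot\vol E'\le v^2$ by the Brunn--Minkowski inequality. Therefore every compact pair with $\vol E'\le\Theta v$ satisfies
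\begin{equation}\label{bm}
\vol(E'\setminus E)\le(\Theta+1)(v-\vol E).
\end{equation}
The \emph{score} of a finite pair is $\#E+\frac23\#(E'\setminus E)$.

\begin{lemma}\label{lem_round}
Let $\eta$ be a Poisson process of intensity $\lambda$ on a fixed ball of volume less than $\Theta v$. Let $k\ge(2\Theta+2)^3\lambda v$ be large in terms of $d$ and $\Theta$, and put $b:=k^{-1/(10d^2)}$. Except with probability $e^{-\sqrt k}\,\PP(\Po(\lambda v)=k)$, every pair in $\eta$ with score at least $k$ lies in a ball of radius $\frac12+\frac b4$.
\end{lemma}
\emph{Proof of Lemma~\ref{lem_round}}: Take a grid of cubes of diameter $\gamma:=k^{-1/(2d)}$. Replace the two sets of a pair by the unions $E\subset E'$ of the cubes they meet. There are $e^{O(\sqrt k)}$ possibilities, and~(\ref{bm}) holds with $v':=(1+2\gamma)^dv$ in place of $v$.

Let $e^\beta=k/(\lambda v)$, so that $e^{2\beta/3}-1\le(e^\beta-1)/(2\Theta+2)$. For fixed $E,E'$, the exponential Markov inequality bounds the probability of a score of at least $k$ by
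\[\exp\Big(-\beta k+\lambda(e^\beta-1)\big[v'-\tfrac12(v'-\vol E)\big]\Big).\]
Stirling's formula gives $\PP(\Po(\lambda v)=k)\ge\exp(-\beta k+\lambda(e^\beta-1)v)/(3\sqrt k)$. Since $\lambda(e^\beta-1)$ has order $k$, the choices with $v'-\vol E\ge\sqrt\gamma$ contribute at most the stated probability.

Otherwise Lemma~\ref{lem_known}$(ii)$ gives a point $o$ with $\vol(B(o,\frac12)\setminus E)=O(\gamma^{1/4})$. A point of $E'$ at distance $\frac12+h$ from $o$, with $h\ge4\gamma$, excludes from $E$ a part of this ball with volume at least $c(d)\min(h,1)^d$. Hence $h=O(\gamma^{1/(4d)})\le b/4$.\qed

\begin{lemma}\label{lem_local}
There is an absolute constant $C_0\ge8$, and there are $c,k_0>0$ depending on $d$ and $b_0$, such that the following holds. If $\eta$ is a Poisson process of intensity $\lambda$ on a window and $k\ge\max(k_0,d^{C_0}\lambda v)$, then
\[\PP(\chi(\eta)=k>\omega(\eta))\le e^{-k^c}\big(\PP(\omega(\eta)=k)+\PP(\Po(\lambda v)=k)\big).\]
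\end{lemma}
\emph{Proof of Lemma~\ref{lem_local}}: Let $\zeta$ be the part of $\eta$ in the shell. Each remaining point adds one to both $\chi$ and $\omega$. Put $\rho:=k/(2v_0)$ and
\[q_j:=\PP(\Po(\lambda v_0)=k-j),\qquad W_j:=q_0\prod_{i=0}^{j-1}\frac{\max(k-i,k/2)}{\lambda v_0}.\]
Then $W_j\ge q_j$, with equality for $j\le k/2$, and $\rho/\lambda\le W_{j+1}/W_j\le2\rho/\lambda$. Using $\omega(\zeta)\le\#\zeta$ and $q_0e^{-\lambda v_1}\le\PP(\omega(\eta)=k)$, we get
\begin{equation}\label{norm}
\EE W_{\omega(\zeta)}\le\PP(\omega(\eta)=k)+q_0e^{-\lambda v_1}\sum_{j>k/2}\frac{(k/20)^j}{j!}\le2\,\PP(\omega(\eta)=k).
\end{equation}

Suppose $\chi(\eta)=k>\omega(\eta)$. By Lemma~\ref{lem_dec}, $\zeta$ is not regular and $P\subset U(\eta)$ is a pair with score at least $k$. Apply Lemma~\ref{lem_round} with $\Theta=2$. Outside its exceptional event, $U(\zeta)\subset U(\eta)$ lies in one of at most $k$ fixed balls $B$ of radius $\frac{1+b}2$. As $U(\zeta)$ contains a far pair,~(\ref{anti}) lets us assume that the centre of $B$ is within $2\sqrt{b_0}$ of that of the window. Fix $B$, take its centre as the origin, and let the body $K_0$ be its intersection with the window.

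Let $\mathbb{Q}$ be the law of $\zeta$ reweighted by $W_{\omega(\zeta)}$ and conditioned on $\zeta$ being regular with $U(\zeta)\subset B$. We claim that $U=U(\zeta)$ is filling under $\mathbb{Q}$. Let $\Sigma,R$ be as in~(\ref{fill}), so that $R$ lies in the shell. If $U\cap R=\emptyset$, add any finite $Y\subset R$ to $\zeta$. By Lemma~\ref{lem_dec}$(b)$, this preserves both the conditioning and $U\setminus\Sigma$, and it multiplies the weight by at least $(\rho/\lambda)^{\#Y}$. Moreover $Y$ is recovered as $U(\zeta\cup Y)\cap R$. By the Mecke formula, the resulting configurations outweigh the original ones by a factor of at least $\sum_j(\rho\vol R)^j/j!=e^{|R|}$. This proves~(\ref{fill}).

For a non-regular $\zeta$ with $U(\zeta)\subset B$, take $F$ from Lemma~\ref{lem_dec}$(c)$. Each component of $F$ contains an odd cycle in $B$, so it has at least $1/(2\sqrt b)$ vertices. As $|B|$ has order $k$, the set $F$ belongs to ${\cal F}_m(U(\zeta\setminus F))$ with $m=\#F$. The Mecke formula and Lemma~\ref{lem_main} now give
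\begin{align*}
\PP(\chi(\eta)=k>\omega(\eta),\ U(\zeta)\subset B)&\le\EE\big[W_{\chi(\zeta)};\ \zeta\text{ not regular},\ U(\zeta)\subset B\big]\\
&\le\EE W_{\omega(\zeta)}\sum_{m\ge1/(2\sqrt b)}\Big(\frac\lambda\rho\Big(\frac{2\rho}\lambda\Big)^{2/3}d^C\Big)^m.
\end{align*}
Since $\rho/\lambda\ge d^{C_0}/2$, the ratio of the series is at most $\frac12$ for a large absolute $C_0$. Use~(\ref{norm}) and sum over $B$.\qed

\subsection*{\em The whole dataset}
We now assume that there is one category and write $\lambda:=\sigma nr^d$ for the maximum intensity of the rescaled data. On a set of bounded rescaled volume, the law of the data has density at most $2$ with respect to the Poisson process of the same intensity, for large $n$. Indeed, if the set has probability $p$, the density is $\PP(\Po(n-np)=n-j)/\PP(\Po(n)=n)$ on configurations of $j$ points. We use this without further mention.

Young's inequality $\beta\varphi g\le I(g)+e^{\beta\varphi}-1$ and the definition of $t_0$ show that, for feasible $\varphi$, $g\ge0$ and $a'\ge a_0$,
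\begin{equation}\label{var}
\int I(g)\le vI(a')\quad\Longrightarrow\quad\int\varphi g\le va'.
\end{equation}
We first show that near equality forces $g$ to have the shape of a ball.

\begin{lemma}\label{lem_stab}
For $a>a_0$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds. Let $\varphi$ be feasible, $\int I(g)\le vI(a)+\delta$ and $\int\varphi g\ge va-\delta$. Then some ball $B_0$ of diameter one meets $\{\varphi>0\}$ and satisfies $\int(|g-g_0|-\varepsilon)^+\le\varepsilon$, where $g_0:=1+(a-1)\mathbf{1}_{B_0}$.
\end{lemma}
\emph{Proof of Lemma~\ref{lem_stab}}: Let $\beta=\log a$ and ${\cal L}(g):=\int I(g)-\beta\int\varphi g$, and let $o(1)$ refer to $\delta\to0$. By~(\ref{var}), ${\cal L}(\tilde g)\ge-v(a-1)$ whenever $\int\varphi\tilde g>va_0$. This applies to $g$ and, for a small fixed $\theta>0$, to $(1-\theta)g+\theta e^{\beta\varphi}$. Also ${\cal L}(g)\le-v(a-1)+o(1)$. Convexity of ${\cal L}$ yields
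\[\int e^{\beta\varphi}I(ge^{-\beta\varphi})={\cal L}(g)-{\cal L}(e^{\beta\varphi})=o(1),\qquad\int(e^{\beta\varphi}-1)=v(a-1)+o(1).\]
Since $\varphi\le1$, the first relation gives $\int(|g-e^{\beta\varphi}|-\varepsilon')^+=o(1)$ for each $\varepsilon'>0$. As $\int\varphi\le va_0$, we deduce that $\int\varphi e^{\beta\varphi}\ge va-o(1)$. Therefore
\[\int e^{\beta\varphi}\Big(\frac{1-e^{-\beta\varphi}}{1-e^{-\beta}}-\varphi\Big)\le o(1),\]
and strict concavity gives $\int\varphi(1-\varphi)=o(1)$. So $\varphi$ is within $o(1)$ in $L^1$ of the indicator of $\{\varphi>\frac12\}$. This set has diameter at most one and volume $v+o(1)$. Lemma~\ref{lem_known}$(ii)$ finishes the proof.\qed

\begin{lemma}\label{lem_ext}
Suppose $\lambda/\log n\to t\in(0,t_0)$ and $a:=a(t)\ge12$. Let $b_0$ be so small that $a':=a(\frac{1-b_0}{1+b_0})^d>a_0$. There are $\delta>0$ and a fixed grid such that, with high probability, $\chi(G)$ is at most the larger of $(va-\delta)\lambda$ and the largest chromatic number of a window centred on the grid.
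\end{lemma}
\emph{Proof of Lemma~\ref{lem_ext}}: Choose $\varepsilon$, $\delta$, $\gamma$ and $1/J$ sufficiently small, in this order. Constants in $O(\varepsilon)$ depend only on $d,t,b_0$. Let $m$ be the integer part of the claimed bound.

\head{Step 1 (Locating the crowded spots)} Divide the unit lattice cubes into \emph{cells} of diameter $\gamma/2$. The corners of the cells form our grid. If the cell $Q$ holds $n_Q$ points, set $g:=\max(1,n_Q/(\lambda\vol Q))$ on $Q$. In the Poisson model, the variables $\lambda\int_QI(g)$ are independent with tails at most $e^{-x}$. Fix $R:=3J\sqrt d$. With high probability, the integral of $I(g)$ over every ball of radius $10R$ is at most $1/t+2\delta=vI(a)+2\delta$. The rest of the proof is deterministic.

A \emph{block} is a union of cells of diameter at most $R$ in total. Two cells are adjacent if their distance is at most one. Let $\chi^*$ of a block be the maximum of $\sum\varphi(Q)n_Q$ over all $\varphi\ge0$ on its cells that sum to at most one on each independent set of cells. Round up a basic solution of the dual linear program. This colours any subset with at most $\theta n_Q+1$ points in each cell $Q$, using $\theta\chi^*+o(\lambda)$ colours.

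For such a $\varphi$, the function $\varphi((1+\gamma)\,\cdot)$ is feasible, so~(\ref{var}) and Lemma~\ref{lem_stab} apply up to errors $O(\gamma)$. Hence every block with $\chi^*\ge(va-2\delta)\lambda$ is within distance one of a \emph{centre}. By this we mean a grid point $o$ with
\begin{equation}\label{profile}
\int_{B(o,2R)}(|g-g_0|-\varepsilon)^+\le2\varepsilon,\qquad g_0:=1+(a-1)\mathbf{1}_{B(o,1/2)}.
\end{equation}
A convex set $E\subset B(o,1)$ then holds at most $\lambda(\int_Eg_0+O(\varepsilon))$ points. The matching lower bound holds if $E\subset B(o,\frac12)$. Choose a maximal $7$-separated set of centres, and remove the points in the shells of their windows.

\head{Step 2 (Colouring the remaining points)} Put a chosen centre at the origin and write $B_0=B(0,\frac12)$. Let $\Phi$ multiply the points of $B_0$ by $1-b_0$ and all other points by $1+b_0$. Because
\[|(1+b_0)x-(1-b_0)q|^2=|x-q|^2+2b_0(|x|^2-|q|^2)+b_0^2|x+q|^2,\]
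the map $\Phi$ shortens no distance greater than one. So~(\ref{var}) also applies to $\varphi\circ\Phi$, and
\[\int_{\text{off the shell}}\varphi g_0=(1+b_0)^d\int(\varphi\circ\Phi)\big(1+(a'-1)\mathbf{1}_{B_0}\big)\le av_0+O(\gamma).\]
After the removal, each block that meets $B(0,9)$ thus has $\chi^*\le(av_0+O(\varepsilon))\lambda$. Consequently every block has $\chi^*\le(va-2\delta)\lambda$.

For $0\le j<J$, discard the cells with a coordinate in $[3j,3j+3)+3J\mathbb{Z}$. What is left falls into blocks at mutual distance at least $3$. Each cell survives for at least $J-d$ values of $j$, and we share its points evenly among them. Give each $j$ its own palette and colour each of its blocks with an initial segment of that palette. This proper colouring uses at most $m$ colours. At most $(av_0+O(\varepsilon))\lambda$ of them appear within distance $3$ of a given chosen centre.

The inner ball already carries $(av_0-O(\varepsilon))\lambda$ distinct colours. Call the other $O(\varepsilon\lambda)$ colours in $B(0,3)$ \emph{exceptional}.

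\head{Step 3 (Anchors)} Fix a finite set of unit vectors, depending on $b_0$ only, such that each $z$ outside the window has $\langle z,e\rangle\ge\frac12+\frac7{16}b_0$ for one of them, $e=e(z)$. For each $e$ and each exceptional colour, choose a distinct data point in $B(-(\frac12-\frac{b_0}4)e,\frac{b_0}{16})$. We call these $O(\varepsilon\lambda)$ points \emph{anchors}. They lie in the shell, and an anchor for $e(z)$ is far from $z$.

Let $\eta$ be the set of all data points of the window. We claim that deleting the anchors does not change $\mat(\eta)$. Suppose it does. Then, for some set $\eta'$ obtained by deleting anchors, a maximum matching misses a point $x$ that is far from an anchor. Thus $|x|>\frac12+\frac3{16}b_0$, and $x\in U(\eta')$ by Lemma~\ref{lem_dec}$(a)$.

Let $E\subset E'$ be the convex hulls of the sets $P$ and $U$ of $\eta'$, and let $u:=\vol(B_0\setminus E)$. Since $E\subset B(x,1)$, we have $u\ge c(d,b_0)>0$. Also~(\ref{bm}) with $\Theta=2$ gives $\vol(E'\setminus B_0)\le3u$. Hence
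\[\lambda(av-O(\varepsilon))\le\chi(\eta')\le\tfrac13\#P+\tfrac23\#U\le\lambda\big(av-(\tfrac a3-3)u+O(\varepsilon)\big),\]
which is impossible for small $\varepsilon$. This proves the claim. So $\eta$ has a partition into $\chi(\eta)\le m$ batches in which the anchors and the points of the inner ball are singletons.

\head{Step 4 (Restoring the shell)} The inner points keep their colours. At least $(a(v-v_0)-O(\varepsilon))\lambda$ of the $m$ colours are absent from $B(0,3)$, so the anchors can receive distinct absent colours. Recolour each exceptionally coloured $z\in B(0,2)$ with the colour of the anchor chosen for $e(z)$ and the old colour of $z$. Now $B(0,2)$ contains only the colours of inner points and anchors, so the other batches of $\eta$ can take any distinct remaining colours. The colouring is proper, and the changes at different centres do not interact.\qed

\emph{Proof of Theorem~\ref{thm}$(a)$}: The graph $G$ is a disjoint union over the categories. Conditioning on their sizes, we may assume that there is just one. If $\lambda\le n^{-\varepsilon}$ for some fixed $\varepsilon>0$, the result is Proposition 1.6 of~\cite{mm}. Passing to subsequences, we may therefore assume that $\lambda\ge n^{-o(1)}$ and $\lambda/\log n\to t\in[0,t_1)$. Then $r^{-d}=n^{1+o(1)}$. Fix a small $b_0$ and a fine grid of window centres, as in Lemma~\ref{lem_ext} if $t>0$.

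Let $p_j$ be the probability that a Poisson process of intensity $\lambda$ on a window has a clique of size $j$. Thus $\PP(\Po(\lambda v)\ge j)\le p_j\le\PP(\Po(2\lambda v)\ge j)$. Let $\alpha$ be the H\"older exponent of $f$, and let $k$ be the largest integer with
\[r^{-d}p_k\ge k^{1+d/\alpha}.\]
Poisson tail estimates give $k\to\infty$ and $k=O(\log n)$. They also give $k/\lambda\to\infty$ if $t=0$, and $k\ge(a(t)-o(1))\lambda v$ if $t>0$. In either case $k\ge d^{C_0}\lambda v$ for large $n$.

The set $\{f\ge\sigma(1-1/k)\}$ contains at least of the order of $r^{-d}k^{-d/\alpha}$ disjoint windows. In the Poisson model, each of them independently has a clique of size $k$ with probability at least $(1-1/k)^kp_k\ge p_k/4$. By monotonicity and $\PP(\Po(n)\le n)\ge\frac12$, we get $\omega\ge k$ with high probability.

On a window inside the rescaled cube, the intensity varies by $O(\lambda r^\alpha)=o(1)$. The data there have bounded density with respect to a Poisson process of constant intensity at most $\lambda$. By Lemma~\ref{lem_local}, the chromatic number of the window exceeds both $k$ and its clique number with probability $O(e^{-k^c}p_{k+1})$. By Lemma~\ref{lem_local} and monotonicity, each of the $O(r^{1-d})$ windows meeting the boundary has chromatic number above $k$ with probability $O(p_{k+1})$. Since
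\begin{equation}\label{poly}
r^{-d}p_{k+1}<(k+1)^{1+d/\alpha},
\end{equation}
with high probability every window has chromatic number at most $\omega$. If $t>0$, Lemma~\ref{lem_ext} now gives $\tau\le\omega$.

Let $t=0$. A given ball of radius $5$ holds $2k$ or more points with probability at most $(O(\lambda/k))^{2k}\le e^{-k}p_{k+1}$. By~(\ref{poly}), with high probability no ball of radius $4$ does so. Suppose $\tau>\omega\ge k$, and let $G_0$ be a vertex-critical induced subgraph of $G$ with chromatic number $\tau$. It is connected, with minimum degree at least $k$. So any two of its vertices within distance $3$ have intersecting closed neighbourhoods, and $G_0$ has Euclidean diameter at most $2$.

Each component of the complement of $G_0$ induces a vertex-critical subgraph of $G_0$. If it has $j\ge2$ vertices, its chromatic number is at most $2j/3$ by Lemma~\ref{lem_known}$(iii)$. Thus the vertices adjacent to all others in $G_0$, together with the full vertex set, form a pair with score at least $k+1$. Apply Lemma~\ref{lem_round} to the balls of radius $3$ about grid points, and use monotonicity and~(\ref{poly}). With high probability, every such pair lies in a ball of radius $\frac12+o(1)$, and hence in one of our windows. This gives $\tau\le\omega$, a contradiction.\qed

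\emph{Proof of Theorem~\ref{thm}$(b)$}: By Lemma~\ref{lem_known}$(i)$, we have $a_0\ge1/\delta_d\ge d^{C_0}$ for all $d\ge d_0$, where $d_0$ is absolute. Then $t_1=t_0$, and the first line follows from $(a)$. For the second line, apply Corollary 1.5 of~\cite{mm} to the most frequent category. Its clique number is $(1-o(1))\omega$ by Theorem 1.2 of~\cite{mm}, so $\tau/\omega$ stays bounded away from one with high probability.\qed

\subsection*{\em Data Availability Statement}
This work is theoretical and uses no data.

\end{document}
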